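# A Robbins–Monro procedure with sequential observation times: optimal rates for the shift of an unknown rough shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the shift of an unknown symmetric periodic regression function when the $n$ observation times may be chosen in $r$ successive batches. The shape is bounded and has exact regularity $s\in(0,1)$: its increments of lag $t$ are of order $t^s$ in $L^2$ and in $L^4$. A Robbins–Monro procedure acting on pairs of observations, tuned to this class, attains the rate $n^{-(1-\kappa^r)/(2s)}$, where $\kappa=\min\{1/(4s+1),(1-s)/(2s+1)\}$. For Gaussian errors and classes of large enough radius, we prove that this rate is minimax among all procedures with $r$ batches, up to a logarithmic factor and uniformly in $r$. If the shape is known, the minimax rate is $n^{-1/(2s)}$ and one batch suffices. In this setting, ignorance of the shape therefore costs a power of $n$ for every fixed number of batches, and $(1+o(1))\log\log n/\log(1/\kappa)$ batches are necessary and sufficient to remove the cost. Finally, for Gaussian errors and bounded shapes whose $L^2$ modulus satisfies a growth condition, a sequential procedure with no tuning matches, up to logarithms, the accuracy allowed by a known shape and uniform random times.

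## 1. Introduction

A periodic phenomenon can be measured at any chosen phase by waiting for a later cycle. The first measurements may therefore decide where the next ones are taken. We determine what this freedom is worth in the simplest of the shape-invariant models of Lawton, Sylvestre and Maggio [12],
$$
Y_k=f(X_k-\theta)+\varepsilon_k,\qquad 1\le k\le n. \tag{1.1}
$$
The shape $f$ is unknown, symmetric and of period 1, and the parameter of interest is the shift $\theta$.

Bercu and Fraysse [2] estimate $\theta$ from independent random times by a Robbins–Monro recursion built on the first harmonic of $f$. Their recursion uses no estimate of $f$, needs no derivative of $f$, and converges at the rate $n^{-1/2}$. For smooth shapes this is the right rate. Dalalyan, Golubev and Tsybakov [4] show in white noise that ignorance of a smooth shape costs nothing to first order, as in Stein's theory of adaptation [17], and they compute the second-order cost. Related results for several curves are due to Gamboa, Loubes and Maza [5] and to Vimond [18].

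The nondifferentiable shapes admitted in [2] can carry much more information. If the increments of a known shape are of order $t^s$ with $s<1$, the shift can be found at the rate $n^{-1/(2s)}$, as in the nonregular models of Ibragimov and Has'minskii [9]. Can this rate be reached without knowing the shape? We show that the answer depends on a feature of the original scheme of Robbins and Monro [15] that is not used in [2], namely that the current estimate selects the next observation times.

Let $\mathcal R(n,r)$ be the minimax error over a class of shapes of exact regularity $s\in(0,1)$ when the times are chosen in $r$ batches. Precise definitions are in Sections 2 and 3. For Gaussian errors and a class of large enough radius, our main result is
$$
c\,(n\log n)^{-a_r}\le \mathcal R(n,r)\le C\,n^{-a_r},\qquad a_r=\frac{1-\kappa^r}{2s}, \tag{1.2}
$$
where $\kappa=\min\{1/(4s+1),(1-s)/(2s+1)\}$ and the constants depend on neither $n$ nor $r$. For shapes as rough as Brownian paths, the exponents are $3/4,\ 15/16,\ 63/64,\dots$, whereas a known shape gives the exponent 1 in a single batch. Thus no design fixed in advance, and no bounded number of redesigns, compensates for ignorance of the shape. A fully sequential design does, up to a constant factor.

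The reason is that the fine details of an unknown shape inform us about $\theta$ only through pairs of times whose midpoint is close to $\theta$. Our procedure creates many such pairs. For the lower bound, we observe that each midpoint in a design with $r$ batches is itself an estimator of $\theta$ based on $r-1$ batches. An information inequality for sequentially sampled Gaussian processes turns this observation into an induction on $r$.

The closest earlier results are of two kinds. For prescribed times, Hoffmann, Rosenbaum and Yoshida [8] and Koike [10] study the delay between two signals of Brownian type, where roughness also leads to fast rates. For sequential times, Lan, Banerjee and Michailidis [11] locate a jump in several stages, and Yu, Banerjee and Ritov [19] study root finding under unknown local behavior. In these last two problems the target is marked by a local feature of the regression function, whereas here it is defined only by a symmetry. Exponents that converge geometrically in the number of batches also occur for bandits [6, 13]. To our knowledge, the dependence on $r$ in (1.2), and the recovery of the known-shape rate by sequential sampling, are new.

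Section 2 presents the procedure and its rates, and Section 3 their optimality. Section 4 treats shapes of unknown regularity. The upper bounds are proved in Section 5 and the optimality results in Section 6.

## 2. Estimation of the shift

A *procedure with $n$ observations and $r$ batches* may use an auxiliary random variable, called the seed. For $i=1,\dots,r$, it selects a possibly empty list of times as a measurable function of the seed and of the previous batches, and then receives the corresponding observations. It takes at most $n$ observations in all and outputs a measurable function of the seed and the data. The case $r=1$ covers every nonsequential design, and $r\ge n$ covers every sequential design.

Write $h(x)=f(x-\theta)$. The pairs $(f,\theta)$ and $(f(\cdot+1/2),\theta+1/2)$ give the same $h$, so we measure errors by
$$
d(t,\theta)=\operatorname{dist}\bigl(t-\theta,\tfrac12\mathbb Z\bigr).
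$$
Norms are taken over one period, and $\Delta_tf=f(\cdot+t)-f$. For $0<s<1$ and $A\ge1$, we use the following hypotheses.

$(\mathcal H_1)$ The errors are independent and identically distributed, independent of the seed, with mean zero and variance $\sigma^2>0$.

$(\mathcal H_2)$ The shape $f$ is measurable, even and of period 1, and $|f|\le A$.

$(\mathcal H_3)$ For $0<t\le1/2$, we have $A^{-1}t^s\le\|\Delta_tf\|_2\le\|\Delta_tf\|_4\le At^s$.

Let $\mathcal F(s,A)$ be the class defined by $(\mathcal H_2)$ and $(\mathcal H_3)$. For large $A$ it contains the Weierstrass function
$$
W_s(x)=\sum_{j\ge0}2^{-js}\cos(2^{j+1}\pi x)
$$
and, with high probability, the Gaussian series of Section 6.2. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $(s,A,\sigma)$. Set
$$
\mu=\min\Bigl\{\frac12,\frac{2(1-s)}3\Bigr\},\qquad \kappa=\frac{\mu}{2s+\mu},\qquad a_r=\frac{1-\kappa^r}{2s}. \tag{2.1}
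$$
This agrees with (1.2). Moreover, $a_0=0$ and $(2s+\mu)a_r=1+\mu a_{r-1}$.

The observations are taken in *blocks*. A block has a center $\tau$, a width $w$, a bandwidth $b$ and a size $p$. Draw $U$ uniformly on $[0,1]$. Given $U$, draw independent points $x_1,\dots,x_p$ uniformly on $\tau+U+[-3w,3w]$ and $x_1',\dots,x_p'$ uniformly on $\tau-U+[-3w,3w]$. Observe at the $4p$ times $x_l\pm b$ and $x_m'\pm b$. Let $Z_l$ be the observation at $x_l+b$ minus the observation at $x_l-b$, and define $Z'_m$ in the same way.

Fix $K=K_0*K_0$, where $K_0$ is a smooth even probability density supported in $[-1/2,1/2]$. The statistic of the block is
$$
T(t)=\frac{9w}{bp^2}\sum_{l,m=1}^p \mathrm I_{\{|(x_l-x'_m)/2-U|\le w\}}\,K'\Bigl(\frac{x_l+x'_m-2t}{2b}\Bigr)Z_lZ'_m. \tag{2.2}
$$
Put $f_k=\int_0^1f(x)\cos(2\pi kx)\,dx$ and $\widehat K(\xi)=\int K(x)\cos(\xi x)\,dx\ge0$. We shall see that, if $b\le w$ and $|t-\tau|\le w$,
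$$
\mathbb E[T(t)]=\sum_{k\ge1}g_k\sin\bigl(4\pi k(\theta-t)\bigr),\qquad g_k=32\pi kb\,\widehat K(4\pi kb)\sin^2(2\pi kb)f_k^2. \tag{2.3}
$$
This replaces the mean field $f_1\sin(2\pi(\theta-t))$ of [2]. Since every $g_k$ is nonnegative, the harmonics of order $1/b$ can be used together without learning their signs.

We now describe one batch. Let $\widehat\theta_0$ be an estimate with a small error bound $\delta$, and let $\rho$ be the desired accuracy. The constants $\gamma>0$, $q\in(0,1)$ and $R,M\ge1$ are fixed in Section 5.1. Put $\rho_j=4\delta q^j$, and let $J$ be the first index with $\rho_J\le\rho$. Set $\chi=0$ if $s\le1/4$ and $\chi=1/3$ otherwise. For $0\le j<J$, take an independent block with center $\tau=\widehat\theta_0$, width $w=5R\delta$, and
$$
b_j=R\rho_j(\rho_0/\rho_j)^{\chi},\qquad p_j=\bigl\lceil M(J-j)^2\rho_j^{-2s}(\rho_0/\rho_j)^\mu\bigr\rceil. \tag{2.4}
$$
All these times are determined before the batch starts. If $T_j$ is the statistic of block $j$, the Robbins–Monro recursion is
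$$
\widehat\theta_{j+1}=\widehat\theta_j+\gamma\,b_j^{1-2s}\,T_j(\widehat\theta_j),\qquad 0\le j<J. \tag{2.5}
$$
It uses about $\rho^{-2s}(\delta/\rho)^\mu$ observations. The first factor is the cost for a known shape. The second is the price of centering the design at an estimate of accuracy only $\delta$.

The full procedure runs several copies of (2.5) in each batch, takes a majority vote, and recenters the design before the next batch. Its initialization and the successive accuracies are specified in Section 5.1.

**Theorem 2.1.** *Assume $(\mathcal H_1)$. For all integers $n,r\ge1$ and all $z\ge1$, this construction gives a procedure with $n$ observations and $r$ batches, depending on $(s,A,\sigma,z)$, such that*
$$
\sup_{f\in\mathcal F(s,A),\ \theta\in\mathbb R}\mathbb P\bigl(d(\widehat\theta,\theta)>C(z/n)^{a_r}\bigr)\le e^{-z}. \tag{2.6}
$$
*The constant $C$ does not depend on $n$, $r$ or $z$.*

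Uniformity in $r$ allows us to reach the limiting exponent.

**Theorem 2.2.** *Assume $(\mathcal H_1)$. If $n\ge3$ and $r\ge\log\log n/\log(1/\kappa)$, then (2.6) holds with $1/(2s)$ in place of $a_r$. Moreover, there is a sequential procedure with no fixed horizon, depending on $(s,A,\sigma)$, whose estimate $\widetilde\theta_n$ after $n$ observations satisfies, for every $f\in\mathcal F(s,A)$ and every $\theta$,*
$$
d(\widetilde\theta_n,\theta)=O\Bigl(\Bigl(\frac{\log\log n}{n}\Bigr)^{1/(2s)}\Bigr)\qquad\text{a.s.}
$$

*Proof.* Both theorems are proved in Section 5. ∎

**Remark 2.1.** We have $a_r>1/2$ for all $r\ge1$ and $s<1$. As $s$ tends to 1, every $a_r$ tends to the exponent $1/2$ of [2]. No condition is imposed on $f_1$.

## 3. Optimality of the rates

In this section the errors are Gaussian. Let $\mathcal R(n,r)$ be the infimum of the numbers $\rho$ for which some procedure with $n$ observations and $r$ batches satisfies
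$$
\mathbb P\bigl(d(\widehat\theta,\theta)>\rho\bigr)\le\tfrac14\qquad\text{for all }f\in\mathcal F(s,A),\ \theta\in\mathbb R.
$$
Define $\mathcal R^*(n,r)$ in the same way, except that the procedure may depend on $f$. The following benchmark comes from classical arguments.

**Theorem 3.1.** *Assume $(\mathcal H_1)$ with Gaussian errors. There is $A_0(s)$ such that, for $A\ge A_0(s)$ and all $n,r\ge1$,*
$$
c\,n^{-1/(2s)}\le\mathcal R^*(n,r)\le C\,n^{-1/(2s)}.
$$

The number of batches thus has no effect on the minimax rate when the shape is known. Our main theorem gives its effect when the shape is unknown.

**Theorem 3.2.** *Assume $(\mathcal H_1)$ with Gaussian errors. There is $A_0(s)$ such that, for $A\ge A_0(s)$, all $n\ge3$ and all $r\ge1$,*
$$
c\,(n\log n)^{-a_r}\le\mathcal R(n,r)\le C\,n^{-a_r}.
$$

**Corollary 3.3.** *Under the assumptions of Theorems 3.1 and 3.2, $\mathcal R(n,r_n)$ is of exact order $n^{-1/(2s)}$ whenever $r_n\ge\log\log n/\log(1/\kappa)$. Conversely, $\mathcal R(n,r_n)=O(n^{-1/(2s)})$ implies*
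$$
r_n\ge\frac{\log\log n-\log\log\log n-O(1)}{\log(1/\kappa)}.
$$

*Proof.* See Section 6. ∎

**Remark 3.1.** The lower bound allows repeated times, randomization, batch sizes chosen from the data, and any use of earlier batches to learn the shape. We do not know whether its logarithmic factor can be removed. The change of regime at $s=1/4$ comes from the competition between the linear and quadratic parts of the statistic (2.2), a mechanism familiar from quadratic functionals [3].

## 4. Estimation under unknown regularity

The recursion (2.5) is tuned to $\mathcal F(s,A)$. At a logarithmic cost, sequential sampling allows us to drop both the tuning and the $L^4$ condition. Put $\omega(t)=\|\Delta_tf\|_2$, and replace $(\mathcal H_3)$ by the following hypothesis.

$(\mathcal H_4)$ There are $\beta>0$ and $A'\ge1$ such that $\omega(t)\le A'(t/t')^\beta\omega(t')$ for $0<t\le t'\le1/2$.

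This holds whenever $\omega(t)$ is of exact order $t^s$ on $(0,1/2]$ for some $s\in(0,1]$. It covers all the classes $\mathcal F(s,A)$, as well as Lipschitz shapes and step functions of minimal period 1.

Let $L=\lceil\log^2n\rceil$. We define the *score of level $I\ge2$* of a point $t$ using fresh observations. For each $l=2,\dots,I$, draw $2^lL$ independent uniform points $v\in[0,1]$. For each $v$, average $2^{I-l}L$ differences between an observation at $t+v$ and one at $t-v$. Let $Q_l$ be the $L$th largest absolute value of these averages. The score is
$$
S(t)=\max_{2\le l\le I}2^{-l/2}Q_l.
$$

For each power of two $k\in[2,\sqrt n]$, let $I_k$ be the largest integer with $2^{I_k}\le n/(kL^5)$, and run the following search. Start with the interval $[0,1/2)$. At each of $L$ steps:

1. Halve the current intervals and compute the scores of level $I_k$ of the new midpoints.
2. Keep the $k$ intervals of lowest score, or all of them if there are fewer.
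3. Record the midpoint of lowest score.

Finally, score all the points recorded in all the searches again at level $I_2$, and let $\overline\theta_n$ be one of lowest score. For the finitely many $n$ for which this is undefined or uses more than $n$ observations, set $\overline\theta_n=0$.

The allocation over $l$ is Levin's work investment strategy, described in [7]. The search is in the spirit of the parameter-free optimization of Bartlett, Gabillon and Valko [1].

**Theorem 4.1.** *Assume $(\mathcal H_1)$ with Gaussian errors, $(\mathcal H_2)$ and $(\mathcal H_4)$. The procedure above depends only on $n$. For all $n\ge n_0(A,A',\beta,\sigma)$ and all $\theta$, with probability at least $1-1/n$,*
$$
\omega\bigl(2d(\overline\theta_n,\theta)\bigr)\le\frac{(\log n)^{10+2/\beta}}{\sqrt n}.
$$

*Proof.* See Section 5.3. ∎

**Remark 4.1.** One procedure therefore attains $n^{-1/(2s)}$, up to logarithms, on all the classes $\mathcal F(s,A)$. More generally, with uniform random times and a known shape, the Kullback divergence between the shifts $\theta$ and $\theta+u$ is $n\omega(u)^2/(2\sigma^2)$. Theorem 4.1 matches the resulting limit on accuracy up to logarithms. We do not claim that it is optimal among sequential designs for each individual shape.

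## 5. Proofs of the upper bounds

### 5.1. Proof of Theorem 2.1

We first study one block.

**Lemma 5.1.** *There are constants $b_*\in(0,1/8]$, $R\ge1$ and $c_1,C_1>0$, depending only on $(s,A,\sigma)$, with the following property. Let $f\in\mathcal F(s,A)$ and $e=t-\theta$. If $b\le\min(w,b_*)$, $|t-\tau|\le w$ and $|e|\le b/R$, then*
$$
e\,\mathbb E\bigl[b^{1-2s}T(t)\bigr]\le-c_1e^2, \tag{5.1}
$$
$$
\mathbb E\bigl[(b^{1-2s}T(t))^2\bigr]\le C_1\Bigl(e^2+\frac{b^{2-2s}}p+\frac{w\,b^{1-4s}}{p^2}\Bigr). \tag{5.2}
$$

*Proof.* Parseval's identity gives
$$
\|\Delta_uf\|_2^2=8\sum_{k\ge1}f_k^2\sin^2(\pi ku). \tag{5.3}
$$
Taking $u=1/(4y)$ shows that $\sum_{y\le k<2y}f_k^2\le Cy^{-2s}$ for $y\ge1$. Summing over dyadic ranges, we obtain
$$
\sum_{k>y}f_k^2\le Cy^{-2s},\qquad \sum_{1\le k\le y}k^2f_k^2\le Cy^{2-2s}.
$$
Now take $u=R_0b\le1/2$ in (5.3), and split the sum at $c_0/b$ and $1/(8b)$. By $(\mathcal H_3)$,
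$$
A^{-2}R_0^{2s}b^{2s}\le CR_0^2c_0^{2-2s}b^{2s}+8\sum_{c_0\le kb\le1/8}f_k^2+Cb^{2s}.
$$
Choose $R_0$ large and then $c_0$ small. For $b\le b_*=\min\{1/8,1/(2R_0)\}$, this yields
$$
\sum_{c_0\le kb\le1/8}f_k^2\ge cb^{2s}. \tag{5.4}
$$

Put $F(v)=f(v+b)-f(v-b)$. This function is odd, $\|F\|_4\le Cb^s$, and the conditional mean of $Z_l$ given the times is $F(x_l-\theta)$. Make the change of variables $x=\theta+u+v$, $x'=\theta+u-v$, whose Jacobian is 2. The region $\{|v-U|\le w,\ |u-e|\le b\}$ lies in the square from which $(x_l,x_m')$ is drawn, because $b\le w$ and $|t-\tau|\le w$. That square has area $36w^2$. Hence
$$
\mathbb E[T(t)\mid U]=\frac1{2w}\int_{U-w}^{U+w}\Phi_v(e)\,dv, \tag{5.5}
$$
where
$$
\Phi_v(e)=-\frac1b\int K'\Bigl(\frac{u-e}b\Bigr)F(v+u)F(v-u)\,du.
$$
Furthermore,
$$
\int_0^1F(v+u)F(v-u)\,dv=8\sum_{k\ge1}f_k^2\sin^2(2\pi kb)\cos(4\pi ku).
$$
Averaging (5.5) over $U$ and integrating each term by parts gives (2.3).

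We have $\widehat K=\widehat K_0^{\,2}\ge1/2$ on $[0,\pi/2]$, so (5.4) implies $\sum kg_k\ge cb^{2s-1}$. Since $\xi^4\widehat K(\xi)$ is bounded, we also have $\sum k^3g_k\le Cb^{-3}\|F\|_2^2\le Cb^{2s-3}$. The inequality $x\sin x\ge x^2-x^4/6$ now gives
$$
-e\,\mathbb E[T(t)]\ge cb^{2s-1}e^2-Cb^{2s-3}e^4.
$$
This proves (5.1) for $R$ large enough.

For (5.2), note that $\Phi_v(0)=0$ for every $v$, because $K'$ is odd and $F(v+u)F(v-u)$ is even in $u$. As $|e|\le b$, it follows that
$$
|\Phi_v(e)|\le\frac{C|e|}{b^2}\int_{-2b}^{2b}|F(v+u)F(v-u)|\,du.
$$
By (5.5) and the inequalities of Jensen, Minkowski and Hölder,
$$
\mathbb E\bigl[\mathbb E[T(t)\mid U]^2\bigr]\le\int_0^1\Phi_v(e)^2dv\le\frac{Ce^2}{b^2}\|F\|_4^4\le Ce^2b^{4s-2}. \tag{5.6}
$$

Write $T(t)=p^{-2}\sum G_{lm}$. Given $U$, the variables $G_{lm}$ and $G_{l'm'}$ are independent unless $l=l'$ or $m=m'$. Therefore
$$
\mathbb E[\operatorname{Var}(T(t)\mid U)]\le\frac{\mathbb E[G_{11}^2]}{p^2}+\frac{\mathbb E[G_{11}G_{12}]+\mathbb E[G_{11}G_{21}]}{p}.
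$$
The conditional second moments of $Z_l$ and $Z_m'$ are bounded, and $\mathbb P(|x_1+x_1'-2t|\le2b)\le b/w$. Thus $\mathbb E[G_{11}^2]\le Cw/b$. In addition,
$$
\bigl|\mathbb E[G_{11}\mid U,x_1,Z_1]\bigr|\le\frac{C|Z_1|}b\int_{-2b}^{2b}|F(2t-x_1-\theta+y)|\,dy.
$$
The mean square of the left side is $\mathbb E[G_{11}G_{12}]$. Since $x_1$ is uniform modulo 1, it is at most $C\|F\|_2^2\le Cb^{2s}$. The same bound holds for $\mathbb E[G_{11}G_{21}]$. Together with (5.6), these bounds give (5.2). ∎

**Lemma 5.2.** *Let $f\in\mathcal F(s,A)$, $0<\rho\le\delta\le1$ and $z\ge1$. Given a point at $d$-distance at most $\delta$ from $\theta$, one batch of at most*
$$
C_2\,z\,\rho^{-2s}(\delta/\rho)^\mu
$$
*observations yields an estimate at $d$-distance at most $\rho$ from $\theta$ with probability at least $1-e^{-z}$. Here $C_2$ depends only on $(s,A,\sigma)$.*

*Proof.* Set $\gamma=\min\{c_1/C_1,1/(2c_1)\}$, $q=(1-\gamma c_1)^{1/2}$ and $\delta_*=b_*/(4R)$.

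Suppose first that $\delta\le\delta_*$, and run (2.5) from the given point $\widehat\theta_0$. The class $\mathcal F(s,A)$ is invariant under translation by $1/2$, so we may assume that $|\widehat\theta_0-\theta|\le\delta$. Let
$$
V_j=(\widehat\theta_j-\theta)^2/\rho_j^2.
$$
On $\{V_j\le1\}$ we have $|\widehat\theta_j-\theta|\le b_j/R$, $|\widehat\theta_j-\tau|\le5\delta\le w$ and $b_j\le4R\delta\le\min(w,b_*)$. Thus Lemma 5.1 applies to block $j$, conditionally on the previous blocks.

Our choices satisfy
$$
\chi(2-2s)\le\mu,\qquad 1+\chi(1-4s)=2\mu,\qquad w\le C\rho_0.
$$
Substituting (2.4), we find
$$
\frac{b_j^{2-2s}}{p_j}+\frac{wb_j^{1-4s}}{p_j^2}\le\frac{C\rho_j^2}{M(J-j)^2}.
$$
Since $1-2\gamma c_1+\gamma^2C_1\le q^2$, it follows that, on $\{V_j\le1\}$,
$$
\mathbb E[V_{j+1}\mid\text{previous blocks}]\le V_j+\frac C{M(J-j)^2}.
$$
Stop the sequence when it first exceeds 1. As $V_0\le1/16$, Markov's inequality gives
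$$
\mathbb P\Bigl(\max_{j\le J}V_j>1\Bigr)\le\frac1{16}+\frac CM\le\frac18
$$
for a large enough constant $M$. Outside this event, $|\widehat\theta_J-\theta|\le\rho$. Moreover, $\rho_j>\rho q^{-(J-1-j)}$ for $j<J$, so
$$
4\sum_{j<J}p_j\le C\rho^{-2s}(\delta/\rho)^\mu.
$$

Suppose next that $\delta>\delta_*$. Add to the batch $n_*$ observations at uniform times, and let $\widehat h$ be the empirical Fourier series of degree $k_*$ computed from them. Then
$$
\mathbb E\|\widehat h-h\|_2^2\le C(k_*/n_*+k_*^{-2s}).
$$
Let $\widehat\theta_0$ minimize $\|\widehat h(t+\cdot)-\widehat h(t-\cdot)\|_2$ over $|t|\le1/4$. The symmetry of $f$ gives
$$
\|h(t+\cdot)-h(t-\cdot)\|_2=\omega\bigl(2d(t,\theta)\bigr). \tag{5.7}
$$
Hence $(2d(\widehat\theta_0,\theta))^s\le4A\|\widehat h-h\|_2$. For suitable constants $k_*$ and $n_*$, we have $d(\widehat\theta_0,\theta)\le\delta_*$ with probability at least $7/8$.

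Run (2.5) from this $\widehat\theta_0$ with $\delta_*$ in place of $\delta$, but use blocks of center $0$ and width $1$. Their times do not depend on $\widehat\theta_0$, so they belong to the same batch. The preceding argument applies, since $w\le C\rho_0$ and since $|\widehat\theta_j|\le1/4+5\delta_*\le1$ when the initialization succeeds and $V_j\le1$.

In both cases, $C\rho^{-2s}(\delta/\rho)^\mu$ observations give accuracy $\rho$ with probability at least $3/4$. Now run $\lceil8z\rceil$ independent copies with target $\rho/3$ in the same batch. By Hoeffding's inequality, more than half succeed with probability at least $1-e^{-z}$. Select an output within $2\rho/3$ of more than half of the outputs, or any output if there is none. When more than half succeed, such an output exists and lies within $\rho$ of $\theta$. ∎

We can now prove the theorem. Give batch $i$ the budget $n_i=2^{-(r-i+1)}n$ and the confidence parameter $z_i=z+r-i+1$. Then $\sum n_i\le n$ and $\sum e^{-z_i}\le e^{-z}$. Put
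$$
m=\frac n{C_2z},\qquad m_i=\frac{n_i}{C_2z_i}\ge4^{-(r-i+1)}m.
$$
Start from the estimate $0$ and from $\delta_0=1$, and define
$$
\delta_i=\min\bigl\{\delta_{i-1},\,(\delta_{i-1}^\mu/m_i)^{1/(2s+\mu)}\bigr\}.
$$
If $\delta_i=\delta_{i-1}$, leave batch $i$ empty. Otherwise, Lemma 5.2 improves the accuracy from $\delta_{i-1}$ to $\delta_i$ within the budget $n_i$. The final error is thus at most $\delta_r$ with probability at least $1-e^{-z}$. Finally,
$$
\log\frac1{\delta_r}\ge\frac1{2s+\mu}\sum_{k=0}^{r-1}\kappa^k\bigl(\log m-(k+1)\log4\bigr)\ge a_r\log m-C.
$$
Since $a_r\le1/(2s)$, this proves (2.6) with a constant independent of $r$. ∎

### 5.2. Proof of Theorem 2.2

The assumption on $r$ gives $\kappa^r\log n\le1$. Hence $(z/n)^{a_r}\le e^{1/(2s)}(z/n)^{1/(2s)}$, which proves the first assertion.

For the second, run these procedures one after another with budgets $2^k$ and parameters $z=2\log k$, for $k\ge2$. Always report the last completed estimate. The failure probabilities $k^{-2}$ are summable, and for large $n$ the last completed budget is at least $n/4$. The Borel–Cantelli lemma concludes the proof. ∎

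### 5.3. Proof of Theorem 4.1

A score of level $I$ uses at most $2I2^IL^2$ observations. The whole procedure therefore uses $O(n\log^2n/L^2)$ observations, which is at most $n$ for large $n$. In this proof, constants may depend on $(A,A',\beta,\sigma)$.

Put $\Omega(t)=\omega(2d(t,\theta))$. Fix $t$, and let $D$ be the nonincreasing rearrangement on $(0,1)$ of $v\mapsto|h(t+v)-h(t-v)|$. By (5.7), $\|D\|_2=\Omega(t)$. Let $Q_l^0$ be the value that $Q_l$ would take without errors.

The $L$th smallest of $2^lL$ uniform variables belongs to $[2^{-l-1},2^{1-l}]$ except with probability $2e^{-cL}$, by Chernoff's bound. The error in each average has variance $2\sigma^22^{l-I}/L$, so it exceeds $2^{(l-I)/2}$ in absolute value with probability at most $2e^{-cL}$. These bounds hold conditionally on the past. Thus, with probability at least $1-4ne^{-cL}\ge1-1/n$, every score computed by the procedure satisfies
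$$
D(2^{1-l})\le Q_l^0\le D(2^{-l-1}),\qquad 2^{-l/2}|Q_l-Q_l^0|\le2^{-I/2}\qquad(2\le l\le I).
$$
We work on this event.

Since $yD(y)^2\le\Omega(t)^2$, we have $S(t)\le2\Omega(t)+2^{-I/2}$. Conversely,
$$
\Omega(t)^2\le8A^22^{-I}+\sum_{l=2}^I2^{1-l}D(2^{1-l})^2\le CI\bigl(S(t)+2^{-I/2}\bigr)^2.
$$
As $I\le\log_2n$, two scores of the same level satisfy, for large $n$,
$$
S(t)\le S(t')\quad\Longrightarrow\quad\Omega(t)\le L\bigl(\Omega(t')+2^{-I/2}\bigr). \tag{5.8}
$$

Consider the search in which $k$ is the smallest power of two with $k\ge L^{2/\beta}$. It is among those performed when $n$ is large. Put $I=I_k$, and let $t_j$ be the midpoint of the dyadic interval of length $2^{-j-1}$ that contains $\theta$ modulo $1/2$. We claim that, at some step $j$, the point $t_j$ is scored and $\Omega(t_j)\le2^{-I/2}$.

If the interval containing $\theta$ is never discarded, this holds at $j=L$, because $(\mathcal H_4)$ gives $\Omega(t_L)\le C2^{-\beta L}\le n^{-1/2}$. Otherwise, let $j$ be the step at which it is discarded. Then $k$ midpoints have scores at most $S(t_j)$. They are $2^{-j-1}$-separated, so one of them, say $t'$, satisfies
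$$
d(t',\theta)\ge(k-1)2^{-j-2}\ge(k-1)\,d(t_j,\theta).
$$
By $(\mathcal H_4)$ and (5.8), for large $n$,
$$
\Omega(t_j)\le A'(k-1)^{-\beta}\Omega(t')\le\tfrac12\bigl(\Omega(t_j)+2^{-I/2}\bigr).
$$
This proves the claim.

By (5.8), the point recorded at that step has $\Omega\le2L2^{-I/2}$. Applying (5.8) to the final selection, and using $I_2\ge I$, we obtain
$$
\Omega(\overline\theta_n)\le3L^22^{-I/2}\le CL^{9/2+1/\beta}n^{-1/2}.
$$
This implies the stated bound for large $n$. ∎

## 6. Proofs of the optimality results

### 6.1. Proof of Theorem 3.1

Splitting the series of $W_s$ at $2^j=1/t$ gives $\|\Delta_tW_s\|_\infty\le Ct^s$. Keeping in (5.3) the frequency $2^j$ with $1/4<2^jt\le1/2$ gives $\|\Delta_tW_s\|_2\ge ct^s$. These constants depend only on $s$, so $W_s\in\mathcal F(s,A)$ for large $A$. For any sequential design, the Kullback divergence between the shifts $0$ and $u$ of $W_s$ is at most $Cnu^{2s}$. Take $u$ to be a small multiple of $n^{-1/(2s)}$. By Pinsker's inequality, the total variation distance is then less than $1/2$, which proves the lower bound.

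For the upper bound, take independent uniform times. Maximize the likelihood over $G=\lceil C_3n^{1/(2s)}\rceil$ equispaced points of the unit circle. By $(\mathcal H_3)$ and Pinsker's inequality, replacing $\theta$ by the nearest grid point changes the law of the data by at most $1/8$ in total variation, if the constant $C_3$ is large.

Suppose then that $\theta$ is on the grid. For $|i|\le G/2$, the probability that $\theta+i/G$ has at least the likelihood of $\theta$ is bounded by the Hellinger affinity
$$
\Bigl(\int_0^1e^{-(\Delta_{i/G}f(x))^2/(8\sigma^2)}dx\Bigr)^n\le e^{-cn|i/G|^{2s}}\le e^{-c'|i|^{2s}}.
$$
Here we used the boundedness of $f$ and $(\mathcal H_3)$. The sum over $|i|>i_0$ is at most $1/8$ for some constant $i_0$. For arbitrary $\theta$, the error is therefore at most $(i_0+1)/G$ with probability at least $3/4$. ∎

### 6.2. Proof of Theorem 3.2

The upper bound is Theorem 2.1 with $z=2$. For the lower bound we use random regression functions whose symmetry can be weakened frequency by frequency.

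Let $v_k=k^{-2s-1}$, and let $(\xi_k)$ and $(\xi_k')$ be independent standard Gaussian variables. For a sequence $\lambda=(\lambda_k)$ in $[0,1]$, set
$$
h(x)=\sum_{k\ge1}\sqrt{v_k}\Bigl(\sqrt{1+\lambda_k}\,\xi_k\cos2\pi k(x-\theta)+\sqrt{1-\lambda_k}\,\xi'_k\sin2\pi k(x-\theta)\Bigr).
$$
Its increments of lag $t$ have variance at most $C|t|^{2s}$, so we may take a continuous version. With $\vartheta=2\theta$, its covariance is
$$
\Gamma_{\vartheta,\lambda}(x,y)=\sum_{k\ge1}v_k\cos2\pi k(x-y)+\sum_{k\ge1}v_k\lambda_k\cos2\pi k(x+y-\vartheta). \tag{6.1}
$$
When every $\lambda_k$ equals 1, we have $h=f(\cdot-\theta)$ with $f(x)=\sum\sqrt{2v_k}\,\xi_k\cos2\pi kx$.

**Lemma 6.1.** *For $A\ge A_0(s)$, this random shape belongs to $\mathcal F(s,A)$ with probability at least $1/2$.*

*Proof.* It suffices to show that, almost surely, $f$ belongs to $\mathcal F(s,A)$ for some $A$. It is bounded by continuity. By (5.3),
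$$
\|\Delta_tf\|_2^2\ge ct^{2s}\cdot t\sum_{1/(4t)\le k\le1/(2t)}\xi_k^2.
$$
The sum is nonempty for $t\le1/2$. After multiplication by $t$, it tends almost surely to $1/4$ as $t\to0$. This gives the lower bound in $(\mathcal H_3)$.

Next, $\mathbb E\|\Delta_tf\|_4\le Ct^s$. Put $s'=s+(1-s)/8$. By the Hausdorff–Young and Hölder inequalities, the Lipschitz constant of $\xi\mapsto\|\Delta_tf\|_4$ for the $\ell^2$ norm is at most
$$
C\Bigl(\sum_kv_k^2\min(1,kt)^4\Bigr)^{1/4}\le Ct^{s'}\Bigl(\sum_kk^{4(s'-s)-2}\Bigr)^{1/4}\le Ct^{s'}.
$$
Gaussian concentration and the Borel–Cantelli lemma give $\sup_j2^{js}\|\Delta_{2^{-j}}f\|_4<\infty$ almost surely. Binary expansion of $t$ and the triangle inequality extend the bound to all lags. ∎

From now on $n\ge3$ is fixed, and $\vartheta$ is uniform on $[0,1)$ and independent of the other random variables. Let $B_r\in[1,\infty]$ be the smallest number with the following property:

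> For every $\lambda$ and every output $Z$ of a procedure with $n$ observations and $r$ batches, the law of $Z-\vartheta$ modulo 1 is at most $B_r$ times Lebesgue measure.

With no batch, $Z$ depends only on the seed, so $B_0=1$. We shall prove that
$$
B_r\le C(n\log n)^{a_r}\qquad\text{for all }r\ge0. \tag{6.2}
$$
This implies the theorem. Indeed, suppose that a procedure has error at most $\rho$ with probability at least $3/4$ throughout $\mathcal F(s,A)$. Lemma 6.1 and the choice $Z=2\widehat\theta$ then give $3/8\le4\rho B_r$.

Fix a procedure with $r\ge1$ batches. By enlarging its last batch, we may assume that it takes exactly $n$ observations. All its times are determined by the seed and the first $r-1$ batches. Hence each $X_l+X_m$ is the output of a procedure with $r-1$ batches. For every $\lambda$ and every bounded measurable function $Q$ of period 1, it follows that
$$
\mathbb E\bigl[Q(X_l+X_m-\vartheta)^2\bigr]\le B_{r-1}\|Q\|_2^2. \tag{6.3}
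$$

Let $\nu$ be the product of the law of the seed $\zeta$ and Lebesgue measure on $\mathbb R^n$. A point $(\zeta,y)$ determines the times $x_1,\dots,x_n$. Given $\vartheta$, the density of the data with respect to $\nu$ is
$$
p_{\vartheta,\lambda}(\zeta,y)=\mathbb E_h\Bigl[\prod_{m=1}^n\varphi_\sigma\bigl(y_m-h(x_m)\bigr)\Bigr], \tag{6.4}
$$
where $\varphi_\sigma$ is the $\mathcal N(0,\sigma^2)$ density. The right side is the value at $y$ of the centered Gaussian density with covariance matrix $\sigma^2\mathrm{Id}+(\Gamma_{\vartheta,\lambda}(x_l,x_m))_{l,m}$. This is a pointwise identity, valid although the data themselves need not be Gaussian. In particular, $p_{\vartheta,\lambda}$ is positive, continuous and of period 1 in $\vartheta$.

The next lemma is the information inequality announced in the introduction. Its proof combines the Gaussian differentiation formula of Price [14] with the mixture martingale of Robbins and Siegmund [16].

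**Lemma 6.2.** *Let $Q$ be a real trigonometric series without constant term, whose $k$th sine and cosine coefficients are at most $2\pi v_k$ in absolute value. Let $\dot p_{\vartheta,\lambda}$ be the derivative of (6.4) when the covariance matrix moves in the direction $(Q(x_l+x_m-\vartheta))_{l,m}$. Then, for $0<\alpha\le1/2$,*
$$
\int_0^1\!\!\int\frac{\dot p_{\vartheta,\lambda}^2}{p_{\vartheta,\lambda}}\,d\nu\,d\vartheta\le Cn^2\log(n/\alpha)\bigl(B_{r-1}\|Q\|_2^2+\alpha\bigr).
$$

*Proof.* The derivative of a Gaussian density in a covariance direction $(Q_{lm})$ is obtained by applying $\frac12\sum Q_{lm}\partial_{y_l}\partial_{y_m}$. Apply this identity to (6.4) with the times frozen, and differentiate under $\mathbb E_h$. With $\eta_m=\varepsilon_m/\sigma$, we obtain
$$
\dot p_{\vartheta,\lambda}/p_{\vartheta,\lambda}=\sigma^{-2}\,\mathbb E[S\mid\vartheta,\zeta,Y_1,\dots,Y_n],
$$
where
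$$
S=\sum_{m=1}^n\Bigl(\eta_mM_m(X_m)+\tfrac12Q(2X_m-\vartheta)(\eta_m^2-1)\Bigr),\qquad M_m(x)=\sum_{l<m}Q(X_l+x-\vartheta)\eta_l.
$$
The summands of $S$ are martingale differences for the filtration generated by $(\vartheta,h,\zeta,\eta_1,\dots,\eta_m)$. By Jensen's inequality, the integral in the lemma is at most $\sigma^{-4}$ times
$$
\mathbb E[S^2]=\sum_{m=1}^n\mathbb E\bigl[M_m(X_m)^2+\tfrac12Q(2X_m-\vartheta)^2\bigr]. \tag{6.5}
$$

We must allow for the dependence of $X_m$ on the earlier errors. Fix $m$ and put
$$
V(x)=\sum_{l<m}Q(X_l+x-\vartheta)^2\le Cn.
$$
For fixed $x$ and real $a$, the variable $\exp(aM_m(x)-a^2V(x)/2)$ has mean one. Integrating $a$ against $\mathcal N(0,1/\alpha)$ gives
$$
\mathbb E\Bigl[\sqrt{\frac{\alpha}{\alpha+V(x)}}\,\exp\Bigl(\frac{M_m(x)^2}{2(\alpha+V(x))}\Bigr)\Bigr]=1. \tag{6.6}
$$

Since $\sum k^sv_k<\infty$, the function $Q$ is Hölder continuous of order $s$, with a constant depending only on $s$. There is therefore a grid of at most $(n/\alpha)^C$ points of the circle such that the nearest grid point $\bar x$ to any $x$ satisfies
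$$
\|Q(\cdot+x)-Q(\cdot+\bar x)\|_\infty\le\sqrt\alpha/n.
$$
Consequently,
$$
\mathbb E\bigl[(M_m(X_m)-M_m(\bar X_m))^2\bigr]\le\frac{\alpha}{n^2}\,\mathbb E\Bigl[\Bigl(\sum_{l<m}|\eta_l|\Bigr)^2\Bigr]\le\alpha,\qquad V(\bar X_m)\le2V(X_m)+2\alpha.
$$

Let $\Xi$ be the maximum over the grid of $M_m(x)^2/(2(\alpha+V(x)))$. By (6.6), $\mathbb E[e^\Xi]\le(n/\alpha)^C$. If $\Lambda$ is a large enough constant multiple of $\log(n/\alpha)$, then $\mathbb E[(\Xi-\Lambda)_+]\le e^{-\Lambda}\mathbb E[e^\Xi]\le\alpha/n$. Hence
$$
\mathbb E[M_m(\bar X_m)^2]\le2\Lambda\,\mathbb E[\alpha+V(\bar X_m)]+C\alpha.
$$
Combining these bounds yields
$$
\mathbb E[M_m(X_m)^2]\le C\log(n/\alpha)\bigl(\alpha+\mathbb E[V(X_m)]\bigr).
$$
By (6.3), $\mathbb E[V(X_m)]\le nB_{r-1}\|Q\|_2^2$. The diagonal terms in (6.5) are also bounded by (6.3), and the lemma follows. ∎

Now fix $\lambda$, and define the averaged Hellinger distance $H$ by
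$$
H(u)^2=\int_0^1\!\!\int\bigl(\sqrt{p_{\vartheta+u,\lambda}}-\sqrt{p_{\vartheta,\lambda}}\bigr)^2d\nu\,d\vartheta.
$$

**Lemma 6.3.** *For $0<u\le1/2$ and every real $k_0\in[1,1/u]$,*
$$
H(u)^2\le Cnu^2k_0^{2-2s}\log(2k_0)+Cn^2B_{r-1}\log(n/u)\Bigl(u^{4s+1}+u^2\sum_{k_0<k\le1/u}k^{-4s}\Bigr).
$$

*Proof.* Let $\lambda'_k=\lambda_k$ for $k\le1/u$ and $\lambda'_k=0$ otherwise. Join the two models by the three line segments
$$
(\vartheta,\lambda)\longrightarrow(\vartheta,\lambda')\longrightarrow(\vartheta+u,\lambda')\longrightarrow(\vartheta+u,\lambda),
$$
each parametrized by $[0,1]$. By the Cauchy–Schwarz inequality, the squared Hellinger distance between the ends of a segment is at most one quarter of the integral of the Fisher information along it. At every intermediate point, the model belongs to the family (6.1) and its shift is uniform modulo 1. Lemma 6.2 is therefore available throughout. We use it with $\alpha=u^{4s+1}$.

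On the first and third segments, the direction is $Q(x)=\pm\sum_{k>1/u}v_k\lambda_k\cos2\pi kx$, for which $\|Q\|_2^2\le Cu^{4s+1}$.

On the second segment, (6.1) shows that only the frequencies $k\le1/u$ move. The derivative of the density is the sum of two terms. The first comes from the frequencies $k_0<k\le1/u$. It is covered by Lemma 6.2 with
$$
Q(x)=2\pi u\sum_{k_0<k\le1/u}kv_k\lambda_k\sin2\pi kx,\qquad\|Q\|_2^2\le Cu^2\sum_{k_0<k\le1/u}k^{-4s}.
$$
The second comes from translating the part $h_0$ of $h$ made of the frequencies $k\le k_0$. Differentiating (6.4) directly, we see that its score is the conditional expectation, given the shift and the data, of
$$
-\frac u{2\sigma}\sum_{m=1}^nh_0'(X_m)\eta_m.
$$
This martingale has second moment at most $Cnu^2\,\mathbb E\|h_0'\|_\infty^2$. The function $h_0'$ is a Gaussian trigonometric polynomial of degree at most $k_0$, with pointwise variance at most $Ck_0^{2-2s}$. By Bernstein's inequality, its supremum norm is at most twice its largest absolute value on a grid of $O(k_0)$ points. Hence
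$$
\mathbb E\|h_0'\|_\infty^2\le Ck_0^{2-2s}\log(2k_0).
$$
The triangle inequality, together with $B_{r-1}\ge1$, completes the proof. ∎

We return from $H$ to $B_r$ by chaining the square root of the likelihood, a device of Ibragimov and Has'minskii [9].

**Lemma 6.4.** *For every integer $j_0\ge0$ and every output $Z$ of the fixed procedure, $Z-\vartheta$ modulo 1 has a density bounded by*
$$
\Bigl(2^{j_0/2}+\sum_{j>j_0}2^{j/2}H(2^{-j})\Bigr)^2.
$$

*Proof.* Write $g(\vartheta)=\sqrt{p_{\vartheta,\lambda}}$. For a Borel subset $E$ of the circle,
$$
\mathbb P(Z-\vartheta\in E)=\int\!\!\int_0^1\mathrm I_E(Z-\vartheta)\,g(\vartheta)^2\,d\vartheta\,d\nu\le|E|\int\sup_\vartheta g(\vartheta)^2\,d\nu.
$$
Since $g$ is continuous and periodic, dyadic approximation gives, for every $x\in[0,1]$,
$$
\sup_\vartheta g(\vartheta)\le\max_{0\le i<2^{j_0}}g(x+i2^{-j_0})+\sum_{j>j_0}\max_{0\le i<2^j}\bigl|g(x+(i+1)2^{-j})-g(x+i2^{-j})\bigr|.
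$$
Bound each maximum by the corresponding $\ell^2$ norm, and take norms in $L^2(d\nu\,dx)$. The first term contributes at most $2^{j_0/2}$, and the term of index $j$ at most $2^{j/2}H(2^{-j})$. ∎

We now prove (6.2) by induction. Put
$$
N=n\log n,\qquad D_0=N^{a_{r-1}},\qquad D_1=N^{a_r}.
$$
Then $1\le D_0\le D_1\le N^{1/(2s)}$ and, by (2.1),
$$
N=D_1^{2s}(D_1/D_0)^\mu. \tag{6.7}
$$
Assume that $B_{r-1}\le L_0D_0$ for some $L_0\ge1$. The constants below do not depend on $L_0$. Let $0<u\le1/(2D_1)$ and $y=uD_1$. We have $\log(n/u)\le C\log n\,\log(e/y)$.

If $s\le1/4$, take $k_0=1$ in Lemma 6.3. Since $D_1\ge\sqrt n$, the first term is at most $Cy^2$. The last bracket is at most $Cu^{4s+1}\log(e/u)$, and (6.7) reads $N^2D_0=D_1^{4s+1}$. Therefore
$$
H(u)^2\le CL_0\,y^{4s+1}\log^2(e/y).
$$

If $s>1/4$, take $k_0=D_0^{1/3}D_1^{2/3}$. The last bracket is at most $Cu^2k_0^{1-4s}$, and $\log(2k_0)\le C\log n$. Moreover, (6.7) gives
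$$
Nk_0^{2-2s}=N^2D_0k_0^{1-4s}=D_1^2.
$$
Therefore $H(u)^2\le CL_0\,y^2\log(e/y)$.

As $1+s<\min(2,4s+1)$, we have in both cases
$$
H(u)^2\le CL_0\,(uD_1)^{1+s}.
$$
Let $j_0$ be the smallest integer with $2^{j_0}\ge L_0^{1/(1+s)}D_1$. For $j>j_0$, the last inequality gives $H(2^{-j})\le C2^{-(j-j_0)(1+s)/2}$. The series in Lemma 6.4 is thus at most $C2^{j_0/2}$. These bounds are uniform over $\lambda$ and over procedures, so
$$
B_r\le C_4L_0^{1/(1+s)}D_1,
$$
where $C_4$ does not depend on $n$, $r$ or $L_0$. Choose $L_0\ge1$ with $C_4L_0^{1/(1+s)}\le L_0$. Since $B_0=1$, induction gives $B_r\le L_0N^{a_r}$ for every $r$. This is (6.2), and Theorem 3.2 is proved. ∎

### 6.3. Proof of Corollary 3.3

The first assertion follows from Theorems 2.2 and 3.1, because $\mathcal R\ge\mathcal R^*$. Conversely, if $\mathcal R(n,r_n)=O(n^{-1/(2s)})$, Theorem 3.2 gives
$$
n^{\kappa^{r_n}/(2s)}=O\bigl((\log n)^{1/(2s)}\bigr).
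$$
Thus $\kappa^{r_n}\log n\le\log\log n+O(1)$, and taking logarithms yields the stated bound on $r_n$. ∎
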